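# A Short Convergence Proof for Markov Chain Gradient Descent with Node-Wise Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Ye et al. for the distributed forecasting framework DIVIDE, in which samples follow a Markov chain and every node has its own learning rate. The theorem asserts a *rate* for the best iterate and a *limit* for the last iterate. We give a short proof based on one telescoping identity, with no mixing window and no Poisson equation. The rate follows under a weaker learning-rate condition than the original one, and with an explicit constant. The limit is false in the stated generality. We prove it for exactly those learning-rate schedules for which it is true, and we give a counterexample for every other schedule.

## 1 Introduction

DIVIDE (Ye et al.) trains one global model and $K$ local models on a dependent data stream. Both of its training algorithms amount to Markov chain gradient descent with one learning rate per parameter block. Its analysis must address two difficulties:

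– ❶ The current iterate and the current sample are dependent, so the stochastic gradient is biased.

– ❷ The learning rates need not be monotone in time or comparable across nodes.

The original proof handles ❶ by moving the iterate back by a growing mixing time, bounding the resulting errors with estimates imported from Sun et al. (2018), and then moving it forward again. The usual shorter route, through the Poisson equation, needs regular learning rates and is excluded by ❷. Appendix A discusses these methods and the origins of the ideas used here.

**Contributions.** We obtain the following results on Theorem 4.1 of Ye et al.

➤ **A short proof.** We telescope the bias all the way back to the initial point. The total bias is then a convolution of the learning rates with the mixing coefficients, and the Cauchy–Schwarz inequality bounds it.

➤ **The rate at full strength.** The condition $\sum_r \ln^2 r\,(\eta_k^r)^2<\infty$ is relaxed to $\sum_r(\eta_k^r)^2<\infty$. The constant no longer depends on the Jordan form of the transition matrix.

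➤ **The exact scope of the limit.** The last-iterate assertion cannot be proved as printed, since it fails for the admissible rates $(r+1)^{-2/3}$ and $(r+1)^{-3/4}$. It holds for all admissible losses if and only if the rates are *balanced* (Definition 1). Common rates and rates with bounded ratios are balanced.

## 2 Preliminaries

Let $\theta=(\theta_0,\dots,\theta_K)\in\mathbb R^P$ collect the global and local parameters. Label the possible data samples by $m\in[M]$, where $M\ge2$. Let $\mathcal L(\theta;m)$ be the loss on sample $m$, and set $g(\theta,m):=\nabla_\theta\mathcal L(\theta;m)$. From a fixed $\theta^0$, DIVIDE performs the update

$$
\theta^{r+1}=\theta^r-H_r\,g(\theta^r,m^r),\qquad H_r:=\operatorname{diag}(\eta_0^rI,\dots,\eta_K^rI), \tag{1}
$$

with deterministic learning rates $\eta_k^r\ge0$. We work under Assumptions 2 and 3 of Ye et al., restated as follows.

***Assumption* 1.** The samples $(m^r)_{r\ge0}$ form a time-homogeneous, irreducible, aperiodic Markov chain on $[M]$, with transition matrix $T$ and stationary distribution $\pi$. The law of $m^0$ is arbitrary.

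***Assumption* 2.** There are $G,L>0$ such that every block of $g(\theta,m)$ has norm at most $G$, and $g(\cdot,m)$ is $L$-Lipschitz. The objective $\mathcal L(\theta):=\sum_m\pi_m\mathcal L(\theta;m)$ is bounded below.

The lower bound is implicit in Ye et al., whose forecasting losses are nonnegative. A linear loss shows that it cannot be omitted.

Let $1,\lambda_2,\dots,\lambda_M$ be the eigenvalues of $T$, ordered by modulus. By the Perron–Frobenius theorem, $\rho:=\max_{i\ge2}|\lambda_i|<1$. As in Ye et al., define

$$
\lambda(T):=\frac{1+\rho}{2},\qquad \Psi(T):=\max\Big\{1,\frac1{\ln(1/\lambda(T))}\Big\}.
$$

We write $\nabla_k$ for $\nabla_{\theta_k}$ and set

$$
B:=\sqrt{K+1}\,G,\qquad a_r:=\max_k\eta_k^r,\qquad S:=\sum_{r\ge0}a_r^2,\qquad \omega(S):=B^2\big(2\sqrt S+4LS\big).
$$

Thus $\|g\|\le B$ and $\|\theta^{r+1}-\theta^r\|\le Ba_r$. Moreover, $S<\infty$ whenever each node's rates are square-summable.

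## 3 The proposed approach

Call $h:[M]\to\mathbb R$ *centered* if $\sum_m\pi_mh(m)=0$. The centered functions form a $T$-invariant space $W$, which we equip with the maximum norm. Let $\gamma_n$ be the operator norm of $T^n$ on $W$, so that $\gamma_n\le\gamma_0=1$. Set $\tau:=\sum_{n\ge0}\gamma_n$.

Suppose that a random centered function $h$ is determined by $m^0,\dots,m^s$ and satisfies $\|h\|_\infty\le c$. The Markov property gives

$$
\big|\mathbb E\,h(m^r)\big|=\big|\mathbb E\,(T^{r-s}h)(m^s)\big|\le c\,\gamma_{r-s}\qquad\text{for } r\ge s. \tag{2}
$$

### 3.1 Telescoping the bias

The next lemma is the core of the proof. It says that the usual descent inequality holds under Markov sampling, up to an error that is independent of the number of rounds.

**Lemma 3.1.** *Suppose Assumptions 1 and 2 hold. Let $V:\mathbb R^P\to\mathbb R$ have an $L$-Lipschitz gradient with $\|\nabla V\|\le B$. Then, for every $R\ge0$,*

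$$
\mathbb E\,V(\theta^R)\le V(\theta^0)-\sum_{r<R}\mathbb E\big\langle\nabla V(\theta^r),H_r\nabla\mathcal L(\theta^r)\big\rangle+\tau\,\omega(S).
$$

*Proof.* Define $\phi_r(\theta,m):=\langle\nabla V(\theta),H_r(\nabla\mathcal L(\theta)-g(\theta,m))\rangle$. The smoothness of $V$ and (1) give

$$
V(\theta^{r+1})\le V(\theta^r)-\big\langle\nabla V(\theta^r),H_r\nabla\mathcal L(\theta^r)\big\rangle+\phi_r(\theta^r,m^r)+\tfrac12LB^2a_r^2. \tag{3}
$$

The function $\phi_r$ is centered in $m$, bounded by $2B^2a_r$, and $4LBa_r$-Lipschitz in $\theta$. Now write

$$
\phi_r(\theta^r,\cdot)=\phi_r(\theta^0,\cdot)+\sum_{s<r}\big[\phi_r(\theta^{s+1},\cdot)-\phi_r(\theta^s,\cdot)\big]. \tag{4}
$$

The $s$-th bracket is centered, is determined by $m^0,\dots,m^s$, and is bounded by $4LB^2a_ra_s$. Applying (2) to each term yields

$$
\big|\mathbb E\,\phi_r(\theta^r,m^r)\big|\le2B^2\gamma_ra_r+4LB^2\sum_{s<r}\gamma_{r-s}\,a_ra_s .
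$$

We have $a_r\le\sqrt S$, and Cauchy–Schwarz gives $\sum_sa_{s+n}a_s\le S$ for every lag $n$. Therefore

$$
\sum_{r\ge0}\big|\mathbb E\,\phi_r(\theta^r,m^r)\big|\le2B^2\tau\sqrt S+4LB^2(\tau-1)S .
$$

Taking expectations in (3) and summing over $r<R$ proves the lemma. $\square$

### 3.2 Dependence on the spectrum

It remains to compare $\tau$ with $\Psi(T)$.

**Lemma 3.2.** *Under Assumption 1, $\tau\le4M\ln(3M)\,\Psi(T)$.*

*Proof.* Let $N:=\lceil\Psi(T)\ln(3M)\rceil$. Since $\rho\le\lambda(T)\le e^{-1/\Psi(T)}$, we have $\rho^N\le1/(3M)$. The characteristic polynomial of $T^N$ on $W$ is $\prod_{i=2}^M(z-\lambda_i^N)$. The absolute values of its non-leading coefficients sum to at most

$$
(1+\rho^N)^{M-1}-1\le e^{1/3}-1<\tfrac12 .
$$

Every power of $T$ has norm at most $1$, so the Cayley–Hamilton theorem gives $\gamma_{N(M-1)}\le\frac12$. By submultiplicativity, $\tau\le2N(M-1)\le4M\ln(3M)\Psi(T)$. $\square$

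## 4 Convergence guarantees

We impose the Robbins–Monro conditions

$$
\sum_r\eta_k^r=\infty,\qquad\sum_r(\eta_k^r)^2<\infty\qquad\text{for all }k\in\{0,\dots,K\}. \tag{5}
$$

They are implied by the conditions of Ye et al., which have an additional factor $\ln^2r$ in the second sum. For a finite interval $I$ of rounds, write $\eta_k(I):=\sum_{r\in I}\eta_k^r$.

**Definition 1.** The learning rates are *balanced* if there is $A<\infty$ such that, for every $k$ and every interval $I$,

$$
\eta_k(I)\le1\quad\Longrightarrow\quad\sum_{j=0}^K\eta_j(I)\le A .
$$

For example, if $\max_k\eta_k^r\le c\min_k\eta_k^r$ for all $r$, then the rates are balanced with $A=(K+1)c$.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 and condition (5) hold.*

*(i) Let $C:=\mathcal L(\theta^0)-\inf\mathcal L+4M\ln(3M)\,\omega(S)$. Whenever the denominator below is positive,*

$$
\mathbb E\Big[\min_{1\le r\le R}\|\nabla\mathcal L(\theta^r)\|^2\Big]\le\frac{C\,\Psi(T)}{\sum_{r=1}^R\min_k\eta_k^r}.
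$$

*(ii) If the learning rates are balanced, then $\lim_{R\to\infty}\mathbb E\|\nabla\mathcal L(\theta^R)\|=0$.*

Part (i) is the rate of Ye et al. and needs no balance condition. With a common learning rate, the two parts also recover conclusions (4.4) and (4.5) of Sun et al. (2018, Theorem 2), without their logarithmic condition. Each part follows from one choice of $V$ in Lemma 3.1; see Appendix B. Polynomial schedules are an immediate special case.

**Corollary 1.** Let $q\in(1/2,1)$ and $0<c_1\le c_2$. Under Assumptions 1 and 2, if $c_1\le(r+1)^q\eta_k^r\le c_2$ for all $k$ and $r$, then $\mathbb E\|\nabla\mathcal L(\theta^R)\|\to0$ and

$$
\mathbb E\Big[\min_{1\le r\le R}\|\nabla\mathcal L(\theta^r)\|^2\Big]=\mathcal O\Big(\frac{\Psi(T)}{R^{1-q}}\Big).
$$

Ye et al. state (ii) without a balance condition. The next theorem, proved in Appendix C, shows that the condition can be neither removed nor weakened.

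**Theorem 4.2.** *Suppose the learning rates satisfy (5) and are not balanced. Then there are an initial point and a positive loss, independent of the sample and satisfying Assumption 2, for which*

$$
\limsup_{R\to\infty}\|\nabla\mathcal L(\theta^R)\|>0 .
$$

*Remark* 1 (**A concrete failure**). Take $K=1$, $\eta_0^r=(r+1)^{-2/3}$ and $\eta_1^r=(r+1)^{-3/4}$. These rates satisfy the conditions of Ye et al. On $I=[n^4,n^4+n^3)$ we have $\eta_1(I)\le1$ and $\eta_0(I)\ge2^{-2/3}n^{1/3}$, so they are not balanced. Theorem 4.2 therefore refutes the printed limit.

*Remark* 2 (**The gap in the original argument**). For the limit, Ye et al. refer to the single-rate argument of Sun et al. (2018). That argument needs the same sequence to weight the squared gradients and to bound the movement of the iterates. With node-wise rates, these roles are played by $\min_k\eta_k^r$ and $\max_k\eta_k^r$, respectively.

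## 5 Conclusion

Identity (4) replaces the mixing window, the delayed gradients and the imported summation estimates in the analysis of DIVIDE. It gives the full convergence rate under the Robbins–Monro conditions. The same lemma gives last-iterate convergence for balanced learning rates, and no other schedule satisfying these conditions admits that guarantee.

## References

- A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1):573–587, 2013.
- A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4):1549–1578, 2012.
- M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023. arXiv:2302.14428.
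- D. Jerison. General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021, 2013.
- B. Karimi, B. Miasojedow, E. Moulines, and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019. arXiv:1902.00629.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.
- V. Patel and S. Zhang. Stochastic gradient descent on nonconvex functions with general noise models. arXiv:2104.00423, 2021.
- D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence. arXiv:2606.26316, 2026.
- T. Sun, Y. Sun, and W. Yin. On Markov chain gradient descent. *NeurIPS*, 2018. arXiv:1809.04216.
- Y. Xu and W. Yin. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM Journal on Optimization*, 2015. arXiv:1408.2597.
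- W. Ye, P. Khanduri, J. Peng, F. Tian, J. Gao, J. Ding, Z.-L. Zhang, and M. Hong. Distributed hierarchical decomposition framework for multimodal timeseries prediction. https://openreview.net/forum?id=fFKWs9HslJ.

## A Related work

**Mixing windows.** The closest earlier result is that of Sun et al. (2018), which Ye et al. adapt. These proofs compare $\theta^r$ with an iterate one mixing time earlier, as do Duchi et al. (2012), Even (2023) and Sarkar et al. (2026). The lag has to be tuned to balance the residual bias against the movement of the iterate, and this introduces logarithms. Telescoping *within* such a window is standard (Duchi et al., 2012; Agarwal & Duchi, 2013). In (4), each increment is instead conditioned at its own time, so there is no lag to choose.

**Correctors.** The Poisson equation method (Benveniste et al., 1990; Karimi et al., 2019) also avoids logarithms. Its summation by parts produces $\sum_r|\eta_k^{r+1}-\eta_k^r|$, which is infinite for the admissible schedule $\eta_k^r=(2+(-1)^r)/(r+1)$. The perturbed test function method (Kushner & Yin, 2003) adds the expected future bias to the Lyapunov function, and it is the nearest relative of our argument. Summing (4) over $r$ and grouping the terms by $s$ gives the error terms of that method. We therefore claim no novelty for the underlying cancellation. The simplification is that no corrected function has to be constructed or analyzed.

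**Spectral bounds.** The use of the characteristic polynomial to bound the mixing of a nonreversible chain is taken from Jerison (2013), whose general bound contains a logarithm of the relaxation time. Lemma 3.2 applies the idea to a power of $T$, which makes the bound linear in $\Psi(T)$.

**Last-iterate limits.** Passing from weighted summability to a limit through slow movement of the iterates is classical; see Xu & Yin (2015, Lemma 5) and Sun et al. (2018, Lemma 2). Our proof of part (ii) is an interval version of this idea. Gradient limits have also been stated for matrix-valued rates whose condition number may grow slowly (Patel & Zhang, 2021). We do not rely on those statements: by Theorem 4.2, a ratio $\eta_j^r/\eta_k^r$ that tends to infinity, however slowly, admits a counterexample in the present setting.

## B Proof of Theorem 4.1

**The rate.** Apply Lemma 3.1 with $V=\mathcal L$ and let $R\to\infty$. By Lemma 3.2 and $\Psi(T)\ge1$,

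$$
\sum_{r\ge0}\sum_{k=0}^K\eta_k^r\,\mathbb E\|\nabla_k\mathcal L(\theta^r)\|^2\le\mathcal L(\theta^0)-\inf\mathcal L+\tau\,\omega(S)\le C\,\Psi(T). \tag{6}
$$

The left side is at least $\big(\sum_{r=1}^R\min_k\eta_k^r\big)\,\mathbb E\min_{1\le r\le R}\|\nabla\mathcal L(\theta^r)\|^2$. This proves (i).

**The limit.** Let $\delta_s$ be the part of the series in (6) with $r\ge s$, and let $S_s:=\sum_{r\ge s}a_r^2$. Both tend to $0$ as $s\to\infty$.

Fix $k$ and $s$, and let $s'\ge s$ be the first round with $\sum_{r=s}^{s'}\eta_k^r\ge1$. By averaging, there is a deterministic $t=t(s)\in[s,s']$ with

$$
\mathbb E\|\nabla_k\mathcal L(\theta^t)\|^2\le\delta_s .
$$

The interval $I=[s,t)$ has $\eta_k(I)<1$, so balance gives $\sum_j\eta_j(I)\le A$.

Conditionally on $m^0,\dots,m^s$, the process from round $s$ onward is again of the form (1), with initial point $\theta^s$ and with $S_s$ in place of $S$. Apply Lemma 3.1 to it with

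$$
V(\theta):=c\sqrt{1+\|\theta-\theta^s\|^2},\qquad c:=\min\{B,L\}.
$$

This is allowed because the gradient and Hessian of $V$ have norm at most $c$. Taking expectations, dividing by $c$ and using Cauchy–Schwarz, we get

$$
\begin{aligned}
\mathbb E\sqrt{1+\|\theta^t-\theta^s\|^2}
&\le1+\sum_{r\in I}\sum_j\eta_j^r\,\mathbb E\|\nabla_j\mathcal L(\theta^r)\|+\frac{\tau\,\omega(S_s)}c\\
&\le1+\sqrt{A\delta_s}+\frac{\tau\,\omega(S_s)}c .
\end{aligned}
$$

The right side tends to $1$, so Jensen's inequality gives $\mathbb E\|\theta^t-\theta^s\|\to0$. Hence

$$
\mathbb E\|\nabla_k\mathcal L(\theta^s)\|\le\sqrt{\delta_s}+L\,\mathbb E\|\theta^t-\theta^s\|\longrightarrow0 .
$$

Summing over $k$ proves (ii). $\square$

## C Proof of Theorem 4.2

We use two scalar coordinates, $x$ and $y$. The coordinate $x$ waits at an almost flat *gate* until an interval arrives on which $y$ can barely move. It then crosses a *bump* on which the derivative in $y$ is large. This happens infinitely often.

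**The intervals.** Since balance fails, there are blocks $j\ne k$ whose rates $\alpha_r:=\eta_j^r$ and $\beta_r:=\eta_k^r$ admit intervals with $\beta(I)\le1$ and $\alpha(I)$ arbitrarily large. Scaling the loss has the same effect on (1) as scaling all rates, so we may assume $\alpha_r\le1$. Then:

$(*)$ For every $\varepsilon>0$, there are intervals $I$ starting arbitrarily late with $\alpha(I)>1/\varepsilon$ and $\beta(I)\le\varepsilon$.

To see this, take an interval with $\beta$-sum at most $1$ and a sufficiently large $\alpha$-sum, and discard its rounds before any prescribed time. From the rest, cut $\lceil1/\varepsilon\rceil$ consecutive pieces with $\alpha$-sums in $(1/\varepsilon,1/\varepsilon+1]$. One of them has $\beta$-sum at most $\varepsilon$.

**The loss.** Let $x$ be a coordinate of block $j$ and $y$ a coordinate of block $k$. The loss will ignore all other coordinates. Let $\psi(z):=(\max\{1-z^2,0\})^2$, so that $0\le\psi\le1$, $|\psi'|\le2$, and $\psi'$ is Lipschitz. For parameters $\mu_n\in[0,1]$ and $c_n\in\mathbb R$, $n\ge0$, define

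$$
u(x):=\min\Big\{e^{-|x|},\ \inf_{n\ge0}\big(\mu_n+|x-4n|\big)\Big\},
$$

$$
F(x,y):=2+\int_x^\infty u(z)\,dz+\sum_{n\ge0}\psi(x-4n-2)\sin(y-c_n).
$$

The function $u$ is nonnegative, bounded, integrable and $1$-Lipschitz, and the summands have disjoint supports. Hence, for any parameters, $F\ge1$, the gradient of $F$ is bounded and Lipschitz, and $|\partial_yF|\le1$. So $F$ satisfies Assumption 2. It is also a DIVIDE objective: take identity local embeddings, global output $F$, label $0$ and the $\ell_1$ loss.

We use three properties that follow from the definition.

- On the gate $x\in[4n-1,4n+1]$, we have $\partial_yF=0$ and $-\partial_xF=\min\{e^{-|x|},\mu_n+|x-4n|\}$.
- On the bump $x\in[4n+1,4n+3]$, we have $u(x)=e^{-x}$.
- For $x\le4n-1$, the gradient involves only parameters with index less than $n$.

Start at $(x^0,y^0)=(-1,0)$. We choose the parameters inductively. Suppose that those with index less than $n$ are fixed, and that $x^r$ first reaches $[4n-1,\infty)$ at a round $t_n$ with $x^{t_n}\le4n$. This holds for $n=0$ with $t_0=0$. By the third property, later choices do not affect the iterates up to round $t_n$. Set $c_n:=y^{t_n}$ and $\varepsilon:=e^{-4n-3}/4$.

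**Waiting at the gate.** For $\mu\in[0,1]$, consider the recursion

$$
z^{t_n}=x^{t_n},\qquad z^{r+1}=z^r+\alpha_r\min\big\{e^{-|z^r|},\ \mu+|z^r-4n|\big\}.
$$

The sequence is nondecreasing in $r$, and each term is continuous in $\mu$. For $\mu=0$ it never exceeds $4n$, because $\alpha_r\le1$. For $\mu=1$ it tends to infinity, because $\sum_r\alpha_r=\infty$.

Choose $I=[s,s')$ as in $(*)$, with $s>t_n$ so late that $z^s>4n+1$ when $\mu=1$. By the intermediate value theorem, some value of $\mu$ gives $z^s=4n+1$. Take this value as $\mu_n$. The sequence $z^r$ then stays in the gate for $t_n\le r\le s$, so $(x^r,y^r)=(z^r,c_n)$ for these rounds. In particular, $(x^s,y^s)=(4n+1,c_n)$.

**Crossing the bump.** For $s\le r\le s'$ we have $|y^r-c_n|\le\beta(I)\le\varepsilon$. For such $r$, while $x^r$ lies in the bump,

$$
-\partial_xF(x^r,y^r)=e^{-x^r}-\psi'(x^r-4n-2)\sin(y^r-c_n)\in[2\varepsilon,1].
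$$

Each step therefore increases $x$ by at least $2\varepsilon\alpha_r$ and at most $1$. Since $2\varepsilon\,\alpha(I)>2$, the sequence $x^r$ first reaches $[4n+3,\infty)$ at a round $t_{n+1}\le s'$, with $x^{t_{n+1}}\le4n+4$. This completes the induction.

Because the steps have length at most $1$, some $r\in[s,t_{n+1})$ satisfies $|x^r-4n-2|\le\frac12$. At that round,

$$
\partial_yF(x^r,y^r)=\psi(x^r-4n-2)\cos(y^r-c_n)\ge\tfrac9{16}\cos\varepsilon>\tfrac12 .
$$

There is such a round for every $n$, so the gradient does not tend to zero. $\square$
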